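# Critical Attack Radii of Message Passing Graph Neural Networks under Rewiring: A Null-Space Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent robust generalization bounds for graph neural networks (GNNs) let the adversary move every node feature by $\epsilon$ and replace the graph altogether. They control the gap between the training and test risks, but leave open whether either risk can be small. We determine when it can, for every depth and every placement of the input-injection blocks. For two classes of large graphs with independent node features, the optimal robust risk jumps from $0$ to $1/2$ at a critical radius. This radius is half of one of three classical distances between the feature distributions. It is the distance between the convex hulls of their supports for graph convolutional networks (GCNs), the Hausdorff distance between the supports when the input enters only the first of several layers, and the $\infty$-Wasserstein distance otherwise. The impossibility results come from very unbalanced null vectors of the normalized adjacency matrix, so they hold for all widths, weights and activations. Without distributional assumptions, we show that a GCN can robustly distinguish two $n$-node graphs only if one hyperplane separates all but $O(n^{3/4})$ of their nodes, and that this order is optimal. For majority voting we obtain the sharp threshold $(1+o(1))n^{3/4}$.

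## I. Introduction

Graph neural networks classify a graph by repeatedly mixing the features of adjacent nodes. A GCN [1] reads the features once, through its first aggregation. A message passing GNN (MPGNN) in the style of [2] may inject them again at every layer. Since the graph determines the computation, an adversary who edits edges can change the prediction even when the label depends on the features alone [3].

PAC-Bayesian analysis gives margin bounds for both models [4]. Sun and Lin [5] extended these bounds to an adversary who perturbs the features and chooses any adjacency matrix. Liang, Yi, Wen and Jin [6] study the version with a separate feature budget for each node, and treat GCNs as a special case of MPGNNs. In both works, rewiring does not affect the complexity term, because every normalized adjacency matrix has spectral norm at most one. Its cost is therefore hidden in the empirical robust loss, which is not estimated. This suggests a question: *which tasks can these networks solve at all under this attack, and does it matter where the input is injected?*

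Several lines of work come close. Sensitivity bounds [7] and breakdown-point analyses [8], [9] measure how far an attack moves a given network or aggregator, and separating a node's own embedding from those of its neighbors is known to help [10]. These results do not determine what the best network can achieve. Expressivity results describe what an aggregator retains about a multiset [11] and what GNNs distinguish on random graphs [12], [13], but involve no adversary. Optimal transport characterizes the best robust risk of *unrestricted* classifiers [14], [15], and so does not distinguish architectures. To our knowledge, the optimal robust risk of a GNN architecture under rewiring has not been determined.

Our contributions are as follows.

- **Three critical radii.** For independent node features, we find the exact attack radius that each architecture survives. It takes one of three values, determined by the position of the injection blocks (Theorem 2).
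- **Distribution-free characterization for GCNs.** Robustly distinguishing two graphs amounts to linearly separating their individual nodes, up to $\Theta(n^{3/4})$ exceptions and a fixed slack in the radius. The constants do not depend on the feature dimension (Theorem 1).
- **Sharp threshold for majority voting.** After one aggregation over an adversarial graph, a majority vote remains recoverable with up to $(1+o(1))n^{3/4}$ dissenting nodes, and no more (Theorem 3).

Section II sets up the models and the attack. Section III states the results, and Section IV discusses what remains open. All proofs are in the Appendix.

## II. Preliminaries

**Notation.** Vector norms are Euclidean. The rows of $X$ are $x_v$, and $\|X\|_{2,\infty}=\max_v\|x_v\|$. We write $\mathbf 1$ for the all-one vector and $\mathbf 1_T$ for the indicator of a set $T$. Functions of a feature vector act on $X$ row by row. The closed $r$-neighborhood of a set $\mathcal C$ is $\mathcal C^r$, and $d_H$ is the Hausdorff distance. The distance $W_\infty(\nu_1,\nu_2)$ is the infimum of all $r$ for which some coupling of $\nu_1$ and $\nu_2$ has $\|x-x'\|\le r$ almost surely.

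### A. Graph Neural Networks

An input is $G=(X,A)$, where $X\in\mathbb R^{n\times h_0}$, $\|X\|_{2,\infty}\le B$, and $A$ is the adjacency matrix of a simple undirected graph. Let $N[v]$ be the closed neighborhood of $v$, let $d_v=|N[v]|$, and put
$$P=D^{-1/2}(I+A)D^{-1/2},\qquad D=\operatorname{diag}(d_1,\dots,d_n).$$
This matrix is symmetric and entrywise nonnegative, with $\|P\|_2\le1$, $P_{vv}=1/d_v$ and $P\sqrt d=\sqrt d$. We call $z$ a *null vector* of the graph if $Pz=0$, that is,
$$\sum_{u\in N[v]}\frac{z_u}{\sqrt{d_u}}=0\quad\text{for every node }v.\tag{1}$$

**Networks.** We use the model of [5], [6] with biases added:
$$H_j=\phi_j\big(XU_j+\rho_j(P\psi_j(H_{j-1})W_j)+\mathbf 1b_j^T\big),\quad 1\le j\le l-1,$$
$$f_w(G)=\tfrac1n\mathbf 1^TH_{l-1}W_l.$$
The activations act entrywise, are continuous, and vanish at $0$. A GCN has $H_0=[X,\mathbf 1]$ and all $U_j=0$. An MPGNN has $H_0=0$ and a nonempty set $\mathcal J$ of layers at which $U_j$ may be nonzero. Every such architecture has one of three types.

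- *Type I:* a GCN of any depth $l\ge2$.
- *Type II:* an MPGNN with $l\ge3$ and $\mathcal J=\{1\}$.
- *Type III:* any other MPGNN, so that $l=2$ or $\mathcal J$ contains a layer $j\ge2$.

Our positive results hold with $\phi_j=\mathrm{ReLU}$ and $\rho_j=\psi_j=\mathrm{id}$. Our negative results cover the bias-free networks of [6], and in fact two much larger classes.

A classifier is *aggregate-first* if it is a function of $(A,PX)$ that is invariant under relabeling the nodes. It is *encode-first* if it is such a function of $(A,P\Psi(X))$ for some vector-valued map $\Psi$. Type I networks are aggregate-first and Type II networks are encode-first. Both classes allow arbitrary computation after the first aggregation, including attention and any pooling rule.

### B. Robust Risk

As in [6], the $\epsilon$-attack may replace $(X,A)$ by any $(\tilde X,\tilde A)$ with $\|\tilde X-X\|_{2,\infty}\le\epsilon$. The robust margin $RM(f_w(G),y)$ is the infimum of $f_w(\tilde G)_y-\max_{y'\ne y}f_w(\tilde G)_{y'}$ over these inputs $\tilde G$. The losses $R_{\mathcal D,\gamma}$ and $\hat R_{S,\gamma}$ are the probabilities that $RM\le\gamma$ under a distribution $\mathcal D$ and on a sample $S$ of size $m$.

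A classifier *robustly assigns* $y$ to $X$ if it predicts $y$, without ties, on every attacked input. For two classes we describe a network by its *score*, the difference of its two outputs.

### C. Tools

We use three classical theorems.

**Strassen's theorem [16].** Two compactly supported probability measures on $\mathbb R^{h_0}$ have a coupling with $\|x-x'\|\le r$ almost surely if and only if $\nu_1(\mathcal C)\le\nu_2(\mathcal C^r)$ for every closed set $\mathcal C$.

**Universal approximation [17].** One-hidden-layer ReLU networks with biases approximate every continuous function uniformly on compact subsets of a Euclidean space.

**Liouville's theorem [18, Ch. XXI].** Every positive integer $N$ is a sum of at most $53$ fourth powers. By Hölder's inequality, we can therefore write
$$N=\sum_i s_i^4\quad\text{with}\quad\sum_i s_i^3\le53^{1/4}N^{3/4}\le3N^{3/4}.\tag{2}$$

## III. Limits of Robust Classification

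A regular graph satisfies $\mathbf 1^TP=\mathbf 1^T$. Hence the obvious attacks, such as deleting all edges or inserting all edges, preserve the mean feature. We begin with two lemmas showing that irregular graphs can erase it exactly.

**Lemma 1 (Unbalanced null vectors).**

*(i) For all integers $s,\lambda\ge1$, some graph has a null vector consisting of $s^4$ entries $1$ and $\lambda s^3$ entries $-1/\lambda$.*

*(ii) Some graph has a null vector consisting of five entries $1$, four entries $-1$ and $135$ zeros.*

*(iii) There is an absolute constant $C$ such that, with*
$$\omega(n)=n^{3/4}+Cn^{9/16},$$
*the following holds for all integers $1\le\Delta\le n$. Some graph has a $\{-1,0,1\}$-valued null vector with sum $\Delta$ and at most $\omega(n)$ nonpositive entries.*

*Proof.* See Appendix A.

**Remark 1.** Take $s=2$ and $\lambda=1$. On the resulting $24$-node graph, a vote of $16$ to $8$ and the opposite vote of $8$ to $16$ give identical aggregated features at every node. □

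**Lemma 2 (Erasing a histogram).** *Let $E,E'\in\{0,1\}^{n\times q}$ be the one-hot matrices of two colorings of $n$ nodes. Suppose every color occurs at least $(q-1)\omega(n)$ times in each. Then $PE=P\Pi E'$ for some graph and some permutation matrix $\Pi$.*

*Proof.* See Appendix B.

Lemma 2 needs repeated features. Our first theorem handles arbitrary ones. Call $X,X'\in\mathbb R^{n\times h_0}$ *$(\alpha,t)$-separated* if there are a unit vector $\theta$ and a number $b$ such that

- $\langle\theta,x_v\rangle\ge b+\alpha$ for all but at most $t$ rows of $X$, and
- $\langle\theta,x'_v\rangle\le b-\alpha$ for all but at most $t$ rows of $X'$.

**Theorem 1 (Robust GCNs separate nodes linearly).** *Let $X,X'\in\mathbb R^{n\times h_0}$ have rows of norm at most $B$. Let $0<\eta\le B$ and $\kappa=B/\eta$.*

*(a) Suppose $\eta\le\epsilon$. If some aggregate-first classifier robustly assigns different labels to $X$ and $X'$, then they are*
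$$\big(\epsilon-\eta,\ 18\kappa^{3/2}n^{3/4}\big)\text{-separated}.$$

*(b) If $X$ and $X'$ are $(\epsilon+\eta,t)$-separated with $t<n^{3/4}/(32\kappa^2)$, then a GCN with one hidden layer robustly assigns different labels to them.*

*Proof.* See Appendix C.

We now turn to the risk. Let $\nu_1,\nu_2$ be probability measures whose supports $\mathcal S_1,\mathcal S_2$ lie in the ball of radius $B$. Under $\mathcal D_n$, the label $y$ is uniform on $\{1,2\}$, and given $y$ the $n$ rows of $X$ are independent with law $\nu_y$. The clean adjacency matrix is arbitrary. For a fixed architecture, let
$$R_n^*(\epsilon)=\inf R_{\mathcal D_n,0}(f_w),$$
where the infimum is over all widths, weights and activations, which may depend on $n$.

**Theorem 2 (Critical attack radii).** *Define*
$$2\epsilon^*=\begin{cases}\operatorname{dist}(\operatorname{conv}\mathcal S_1,\operatorname{conv}\mathcal S_2),&\text{Type I},\\ d_H(\mathcal S_1,\mathcal S_2),&\text{Type II},\\ W_\infty(\nu_1,\nu_2),&\text{Type III}.\end{cases}$$
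*For every $\epsilon\ge0$ other than $\epsilon^*$, there is $c>0$ such that, for all large $n$,*
$$R_n^*(\epsilon)\le e^{-cn}\ \text{ if }\epsilon<\epsilon^*,\qquad R_n^*(\epsilon)\ge\tfrac12-e^{-cn}\ \text{ if }\epsilon>\epsilon^*.$$

*Proof.* See Appendix D.

**Remark 2.** The three radii are nondecreasing in the order listed. For
$$\nu_1=\tfrac23\delta_{3}+\tfrac13\delta_{-2},\qquad \nu_2=\tfrac23\delta_{-3}+\tfrac13\delta_{2},$$
they are $0$, $1/2$ and $3$. The first two depend only on which features can occur, and not on how often they occur. In particular, a GCN succeeds only in the range where a linear classifier already labels a *single node* perfectly. □

**Remark 3.** The Type III radius is optimal among all classifiers, by the transport argument of [14], [15]. The new point in this case is that one injection at any layer after the first attains it, however many aggregations follow. If the last hidden layer is injected, the network and its robust margin can be taken independent of $n$. □

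**Corollary 1 (The empirical term of robust margin bounds).** *Consider an architecture of Type I or II, and let $\epsilon>\epsilon^*$. There is $c>0$ such that, for all large $n$, the following holds with probability at least $1-m^2e^{-cn}$ over $S\sim\mathcal D_n^m$. Simultaneously for all networks of this architecture and all $\gamma\ge0$,*
$$\hat R_{S,\gamma}(f_w)\ge\min(m_1,m_2)/m,$$
*where $m_y$ is the number of training graphs with label $y$.*

*Proof.* See Appendix D.

**Remark 4.** In this regime, no bound of the form $R_{\mathcal D,0}\le\hat R_{S,\gamma}+\text{complexity}$ can certify that a GCN beats a constant prediction, however small its complexity term. If $\nu_1$ and $\nu_2$ have the same finite support, Lemma 2 gives this conclusion without moving any feature. It then also applies to the attack of [5], which bounds the feature perturbation in spectral norm. □

Finally, we find the leading constant in the simplest case. Let the features be $\pm1$ and let $\epsilon=0$, so that the adversary only rewires. A classifier *tolerates $t$ dissenters*, where $t<n/2$, if it robustly assigns the majority sign to every $X\in\{\pm1\}^n$ whose minority has size at most $t$.

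**Theorem 3 (Majority voting).** *The largest number of dissenters tolerated by an aggregate-first classifier is*
$$n^{3/4}+O(n^{5/8}).$$
*The same holds for encode-first classifiers. For each $t<n^{3/4}/32$, some GCN with one hidden layer tolerates $t$ dissenters. Every Type III architecture contains a network that tolerates all $t<n/2$.*

*Proof.* See Appendix E.

## IV. Conclusion

GCNs and MPGNNs have similar robust generalization bounds under rewiring, but they can solve very different tasks. For large graphs with independent node features, aggregating raw features preserves only convex separation. Aggregating encoded features preserves only the support of the feature distribution. An injection after the first layer preserves the distribution itself.

Some questions remain. We have not treated the boundary case $\epsilon=\epsilon^*$, and the two parts of Theorem 1 match in $n$ but not in $\kappa$. The leading constant in Theorem 3 is attained by a classifier that inspects the whole adjacency matrix, and we do not know whether a GCN attains it. Our attacks also replace the entire edge set, as the threat model permits. It would be useful to know how the three radii change when only a fraction of the edges may be edited.

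## Appendix: Proofs of Main Results

We use twice the following case of Hölder's inequality, valid for every node set $T$:
$$|T|^3\le\Big(\sum_{v\in T}\sqrt{d_v}\Big)^2\sum_{v\in T}\frac1{d_v}.\tag{3}$$

### A. Proof of Lemma 1

(i) Take a clique of $\lambda s^3$ *core* nodes, divided into $s^2$ blocks of size $\lambda s$. For each block, add $s^2$ *outer* nodes, each adjacent to exactly the nodes of that block. Call this graph $\Gamma(s,\lambda)$.

An outer node has $d_v=\lambda s+1$, and a core node has $d_v=s^2(\lambda s+1)$. Put $z=1$ on outer nodes and $z=-1/\lambda$ on core nodes. After multiplication by $\sqrt{\lambda s+1}$, each outer node contributes $1$ to (1), and each core node contributes $-1/(\lambda s)$.

The closed neighborhood of an outer node contains one outer node and $\lambda s$ core nodes. That of a core node contains $s^2$ outer nodes and $\lambda s^3$ core nodes. Both sums vanish.

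(ii) Take a clique on nine nodes $a_1,a_2,b_1,b_2,c_1,\dots,c_5$. For each $i\le5$, add $27$ nodes adjacent to exactly $b_1,b_2,c_i$. Then $d_{a_i}=9$, $d_{b_i}=144$ and $d_{c_i}=36$.

Put $z=1$ on the $c_i$, $z=-1$ on the $a_i$ and $b_i$, and $z=0$ elsewhere. Equation (1) reads $\frac56-\frac23-\frac2{12}=0$ at a clique node and $\frac16-\frac2{12}=0$ at every other node.

(iii) The null vector of $\Gamma(s,1)$ has sum $s^4-s^3$. Let $s$ be the largest positive integer with $s^4-s^3\le\Delta$. Then $s\le n^{1/4}+1$. By maximality, the remainder $\Delta'=\Delta-s^4+s^3$ is less than $4s^3+3s^2+s\le8s^3$.

Repeating this step on $\Delta'$ gives $s'=O(n^{3/16})$ and a remainder $\Delta''=O(n^{9/16})$. Take the disjoint union of $\Gamma(s,1)$, $\Gamma(s',1)$ and $\Delta''$ copies of the graph in (ii). The combined null vector has sum $\Delta$, and its number of nonpositive entries is
$$s^3+s'^3+139\Delta''\le n^{3/4}+O(n^{9/16}).\qquad∎$$

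### B. Proof of Lemma 2

Let $n_i$ and $n_i'$ be the counts of color $i$. We build a graph whose nodes carry ordered pairs of colors. The first colors will have counts $n_i$, and the second colors will have counts $n_i'$.

Choose nonnegative integers $\Delta_{ij}$ with
$$\sum_j\Delta_{ij}=(n_i-n_i')_+,\qquad\sum_i\Delta_{ij}=(n_j'-n_j)_+.$$
For each $\Delta_{ij}>0$, take a disjoint copy of the graph in Lemma 1(iii), with null vector $z$ of sum $\Delta_{ij}$. Give a node the pair $(i,j)$ if $z_v=1$, the pair $(j,i)$ if $z_v=-1$, and the pair $(i,i)$ if $z_v=0$. On this copy, the two one-hot matrices differ by $z(e_i-e_j)^T$, which $P$ annihilates.

Suppose $z$ has $t_1$ negative entries and $t_0$ zeros. Then color $i$ occurs $\Delta_{ij}+t_1+t_0$ times in first position and $t_1+t_0$ times in second position. Color $j$ occurs $t_1$ times in first position and $\Delta_{ij}+t_1$ times in second position.

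Each color is involved in at most $q-1$ copies. In total, color $i$ therefore occurs $(n_i-n_i')_++o_i$ times in first position and $(n_i'-n_i)_++o_i$ times in second position, for some $o_i\le(q-1)\omega(n)$. Add $\min(n_i,n_i')-o_i\ge0$ isolated nodes with the pair $(i,i)$. The counts are now $n_i$ and $n_i'$, and relabeling the nodes gives the claim. ∎

### C. Proof of Theorem 1

**Part (a).** Put $\alpha=\epsilon-\eta$ and $t=18\kappa^{3/2}n^{3/4}$. Suppose that $X,X'$ are not $(\alpha,t)$-separated. Then $t<n$, and the following holds.

> (∗) For every unit vector $\theta$, after any at most $t$ rows are removed from each matrix, some remaining rows $x$ of $X$ and $x'$ of $X'$ satisfy $\langle\theta,x-x'\rangle<2\alpha$.

We will match the rows of $X$ with those of $X'$, obtaining differences $z=x-x'$ of norm at most $2B$. We will then move each difference by at most $2\epsilon$ so that the resulting matrix $\tilde Z$ satisfies $P\tilde Z=0$ for some graph.

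This suffices. Splitting each move equally between $x$ and $x'$ gives admissible attacks with $P\tilde X=P\Pi\tilde X'$, where $\Pi$ records the matching. By invariance under relabeling, an aggregate-first classifier has the same output on $(\tilde X,A)$ and on $(\tilde X',\Pi^TA\Pi)$.

Set
$$r=\lceil4\kappa^2\rceil\le5\kappa^2,\qquad\lambda=\lceil2\kappa\rceil\le3\kappa,\qquad F=\lambda\big(\lfloor3(n/r)^{3/4}\rfloor+1\big).$$
Since $t<n$, we have $n>18^4\kappa^6\ge r$. Hence
$$rF\le4\lambda r^{1/4}n^{3/4}\le12\cdot5^{1/4}\kappa^{3/2}n^{3/4}\le t.\tag{4}$$

Step 1 below is the perceptron argument [19]. Step 2 is a form of the dimension-free Tverberg theorem [20]. We include both proofs.

*Step 1: groups with adjustable means.* We form $F$ disjoint *free groups* of $r$ matched pairs each, one pair at a time. Let $\sigma_j$ be the sum of the first $j$ differences in the current group. By (4) and (∗), we can choose an unused pair whose difference satisfies $\langle\sigma_j,z\rangle\le2\alpha\|\sigma_j\|$. Then
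$$\|\sigma_{j+1}\|^2\le(\|\sigma_j\|+2\alpha)^2+4B^2,$$
and induction gives $\|\sigma_j\|\le2\alpha j+2B\sqrt j$.

The mean of a free group thus has norm at most $2\alpha+2B/\sqrt r\le2\epsilon-\eta$. By translating the whole group by at most $2\epsilon$, we can give it *any* mean of norm at most $\eta$.

*Step 2: groups with equal means.* Match the remaining rows arbitrarily. Set aside fewer than $r$ *leftover* pairs so that $Nr$ pairs remain, where $N\le n/r$. Partition these into $N$ *bulk groups* of size $r$, minimizing the sum of the squared norms of the group sums.

Let $\{z_i\}$ and $\{z_i'\}$ be two bulk groups, with sums $\sigma$ and $\sigma'$. Exchanging $z_i$ and $z_i'$ cannot decrease the objective, so
$$\langle\sigma-\sigma',z_i-z_i'\rangle\le\|z_i-z_i'\|^2\le16B^2.$$
Summing over $i$ gives $\|\sigma-\sigma'\|^2\le16B^2r$. Any two bulk means are therefore within $4B/\sqrt r\le2\eta\le2\epsilon$ of each other. Translate every bulk group so that it has the mean $\bar z$ of the first one. Note that $\|\bar z\|\le2B$.

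*Step 3: the graph.* Write $N=\sum_is_i^4$ as in (2), with an empty sum if $N=0$. Let $\Gamma$ be the disjoint union of the graphs $\Gamma(s_i,\lambda)$. It has $N$ outer nodes and at most $F-\lambda$ core nodes.

Assign the bulk groups to the outer nodes. Assign a distinct free group to each core node, and give it the mean $-\bar z/\lambda$, whose norm is at most $\eta$. Make each group a clique, and join two groups completely when their nodes are adjacent in $\Gamma$.

The propagation matrix of this graph is $P_\Gamma\otimes\frac1r\mathbf 1\mathbf 1^T$. It replaces each group by its mean and then applies $P_\Gamma$. By Lemma 1(i), the result is zero.

Next, let $\sigma$ be the sum of the leftover differences, so $\|\sigma\|\le2Br$. Put the leftover pairs in one separate clique with $\lambda$ further free groups. Give each of these groups the mean $-\sigma/(\lambda r)$, whose norm is at most $\eta$. Finally, give every unused free group the mean $0$ and make it a separate clique. Each of these cliques has sum zero, so $P\tilde Z=0$ on all $n$ nodes.

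**Part (b).** We first show that, for every graph, $p=P\mathbf 1$ satisfies
$$\mathbf 1^Tp+\|p\|^2\ge n^{3/4}.\tag{5}$$
Let $V=\sum_vd_v$. This is the number of ordered pairs with $P_{uv}>0$, and each such pair has $P_{uv}^{2/3}(d_ud_v)^{1/3}=1$. Hölder's inequality gives $V\le(\mathbf 1^Tp)^{2/3}V^{2/3}$, so $V\le(\mathbf 1^Tp)^2$. This step is an analogue, with loops, of a bound of Bollobás and Erdős [21].

We also have $\sum_v1/d_v\le\mathbf 1^Tp$ and $\sum_v\sqrt{d_v}=\langle p,\sqrt d\rangle\le\|p\|\sqrt V$. Now (3) gives $n^3\le(\mathbf 1^Tp)^3\|p\|^2$, which implies (5).

Let $\theta,b$ witness the separation, and let $\varphi(u)=u+u|u|$, an odd increasing function. Consider the score
$$\frac1n\sum_v\varphi(u_v),\qquad u=P(\tilde X\theta-b\mathbf 1)/\eta.$$
Since $t<n$, both matrices have nonexceptional rows, so $|b|+\epsilon+\eta\le B$. Let $T$ be the set of exceptional rows of $X$. Every attack on $X$ satisfies $\tilde X\theta-b\mathbf 1\ge\eta\mathbf 1-2B\mathbf 1_T$ entrywise. Hence $u\ge p-\xi$, where $\xi=2\kappa P\mathbf 1_T\ge0$. Moreover,
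$$\|\xi\|^2\le4\kappa^2t,\qquad\mathbf 1^T\xi=2\kappa\mathbf 1_T^Tp\le2\kappa\sqrt t\,\|p\|\le\tfrac14\|p\|^2+4\kappa^2t.$$

For $a,a'\ge0$ we have $(a-a')|a-a'|\ge a^2/2-a'^2$, as one checks separately for $a\ge a'$ and $a<a'$. With (5), this gives
$$\sum_v\varphi(u_v)\ge\mathbf 1^Tp-\mathbf 1^T\xi+\tfrac12\|p\|^2-\|\xi\|^2\ge\tfrac14n^{3/4}-8\kappa^2t>0.$$
By symmetry, the sum is at most $-(\frac14n^{3/4}-8\kappa^2t)$ under every attack on $X'$.

For fixed $n$, the entries $u_v$ range over a bounded interval. Replacing $\varphi$ by a sufficiently accurate ReLU approximation gives the required GCN. It depends on $X,X'$ only through the parameters of the separation. ∎

### D. Proofs of Theorem 2 and Corollary 1

Throughout, "with high probability" means with probability at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

**1) The case $\epsilon>\epsilon^*$.** We couple $X\sim\nu_1^n$ and $X'\sim\nu_2^n$ so that, with high probability, no network of the given type robustly assigns them different labels. If $a_y$ is the robust accuracy of a network on class $y$, it follows that $a_1+a_2-1\le e^{-cn}$. Its risk $1-(a_1+a_2)/2$ is then at least $\frac12-e^{-cn}$.

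*Type I.* Take $X,X'$ independent. Choose $0<\eta\le B$ and finite sets $\mathcal T_y\subseteq\mathcal S_y$ whose convex hulls are at distance less than $2\epsilon-4\eta$. In particular, $\eta<\epsilon$.

The $\eta$-ball around each point of $\mathcal T_y$ has positive $\nu_y$-measure. By Hoeffding's inequality, with high probability each such ball contains more than $t=18\kappa^{3/2}n^{3/4}$ rows of the corresponding matrix.

If $X,X'$ were $(\epsilon-\eta,t)$-separated, each ball would contain a nonexceptional row. We would then have $\langle\theta,\cdot\rangle\ge b+\epsilon-2\eta$ on $\mathcal T_1$ and $\langle\theta,\cdot\rangle\le b-\epsilon+2\eta$ on $\mathcal T_2$. This contradicts the choice of these sets, so Theorem 1(a) gives the claim.

*Type II.* Again take $X,X'$ independent. For each point of either support, take the midpoint between it and a nearest point of the other support. Since $d_H(\mathcal S_1,\mathcal S_2)<2\epsilon$, the open $\epsilon$-ball around this midpoint contains both points. It therefore has positive measure under both $\nu_1$ and $\nu_2$.

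By compactness, finitely many of these balls, with centers $c_1,\dots,c_q$, cover $\mathcal S_1\cup\mathcal S_2$. With high probability, each ball contains at least $q\lceil q\omega(n)\rceil$ rows of each matrix. The adversary can then move all rows to centers so that every center receives at least $q\omega(n)$ rows of each matrix.

Regard the centers as colors. For every encoder $\Psi$, we have $\Psi(\tilde X)=EM$ and $\Psi(\tilde X')=E'M$, where $M$ has rows $\Psi(c_i)$. Lemma 2 gives $P\Psi(\tilde X)=P\Pi\Psi(\tilde X')$, simultaneously for all $\Psi$.

*Type III.* Couple the rows so that $\|x_v-x_v'\|\le2\epsilon$ almost surely. The adversary moves both to their midpoint and uses the same graph.

For Types I and II, the coupling is independent and the good event does not depend on the network. A union bound covers all oppositely labeled pairs in $S$. On the resulting event, no network is robustly correct on training graphs from both classes. This proves Corollary 1.

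**2) The case $\epsilon<\epsilon^*$.** Since $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$, a layer of width two can apply $P$ linearly to a scalar signal.

*Type I.* There are $\theta,b$ such that $\langle\theta,x\rangle-b$ is positive on $\mathcal S_1^\epsilon$ and negative on $\mathcal S_2^\epsilon$. The vector $P^{l-1}\mathbf 1$ is entrywise positive. Hence the score $\frac1n\mathbf 1^TP^{l-1}(\tilde X\theta-b\mathbf 1)$ has zero robust risk.

*Type II.* After exchanging the classes if necessary, there are $x_0\in\mathcal S_1$ and $\eta>0$ with $\operatorname{dist}(x_0,\mathcal S_2)>2\epsilon+\eta$. The compact sets $\{x_0\}^{\epsilon+\eta}$ and $\mathcal S_2^\epsilon$ are disjoint. By universal approximation, some one-hidden-layer ReLU network $g$ satisfies $g>2n^{l-1}$ on the first set, $g<0$ on the second, and $g\ge-2$ on the ball of radius $B+\epsilon$.

Use the score $\frac1n\mathbf 1^TP^{l-2}g(\tilde X)$. The entries of $P^{l-2}\mathbf 1$ are at least $n^{-(l-2)}$, and their sum is at most $n$. The score is therefore always negative on class 2. On class 1 it is positive whenever some clean row is within $\eta$ of $x_0$, which holds with high probability.

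*Type III.* Choose $\eta>0$ with $2\epsilon+\eta<W_\infty(\nu_1,\nu_2)$. By Strassen's theorem, some closed set $\mathcal C$ has
$$4\gamma:=\nu_1(\mathcal C)-\nu_2(\mathcal C^{2\epsilon+\eta})>0.$$
Let $g_0$ be continuous with values in $[0,1]$, equal to $1$ on $\mathcal C^\epsilon$ and to $0$ outside $\mathcal C^{\epsilon+\eta}$. Put $g=g_0-\nu_1(\mathcal C)+2\gamma$.

Under every attack,
$$\mathbf 1_{\mathcal C}(x_v)\le g_0(\tilde x_v)\le\mathbf 1_{\mathcal C^{2\epsilon+\eta}}(x_v).$$
By Hoeffding's inequality, with high probability $\frac1n\sum_vg(\tilde x_v)$ is at least $\gamma$ on class 1 and at most $-\gamma$ on class 2, for all attacks. It remains to compute this average within $\gamma/2$ on every graph.

If $l-1\in\mathcal J$, set $W_{l-1}=0$ and approximate $g$ with the last hidden layer.

Otherwise, take $i\in\mathcal J$ with $2\le i\le l-2$, and give every hidden layer one unit that is constantly $1$. Each layer $j\ge2$ then receives $p=P\mathbf 1$, whose entries lie in $[1/n,n]$. With entrywise division, define
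$$a^{(i)}=g(\tilde X),\qquad a^{(j+1)}=P\big(a^{(j)}/p\big),\quad i\le j\le l-2.$$
Since $\mathbf 1^TP=p^T$, we have $\mathbf 1^Ta^{(j+1)}=\mathbf 1^Ta^{(j)}$. Thus $\frac1n\mathbf 1^Ta^{(l-1)}$ is the required average, whatever the graph.

The ReLU units of layer $j$, followed by $W_{j+1}$, form a one-hidden-layer network in the quantities that layer $j$ receives. Let layer $i$ approximate $(x,p)\mapsto g(x)/p$, and let layers $i+1,\dots,l-2$ approximate $(a,p)\mapsto a/p$. Let layer $l-1$ pass its signal on unchanged.

Choose these approximations in order, each within $\gamma/(2l)$ on a compact set containing its possible inputs. Since $\mathbf 1^Tp\le n$, each changes the average of the signal by at most $\gamma/(2l)$. The total error is at most $\gamma/2$. ∎

### E. Proof of Theorem 3

*Impossibility.* Let $\omega(n)\le t<n/2$. Take $X$ with exactly $t$ negative entries and $X'$ with exactly $t$ positive entries. Lemma 2 with $q=2$ gives a graph and a permutation with $P\Psi(X)=P\Pi\Psi(X')$ for every $\Psi$. Hence no encode-first classifier, and in particular no aggregate-first classifier, tolerates $t$ dissenters.

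*Possibility.* Let $t\ge1$. Suppose $X$ has at most $t$ negative entries, $X'$ has at most $t$ positive entries, and $PX=PX'$ for some graph. We claim that
$$n\le t^{4/3}+5t^{7/6}.\tag{6}$$

Let $U$ and $T$ be the sets on which $(X-X')/2$ equals $1$ and $-1$, respectively, and put $t_1=|T|\le t$. At most $2t-t_1$ nodes lie outside $U$, and $P\mathbf 1_U=P\mathbf 1_T$. Symmetry of $P$ gives
$$\sum_{u\in U}\frac1{d_u}\le\mathbf 1_U^TP\mathbf 1_U=\mathbf 1_U^TP\mathbf 1_T=\mathbf 1_T^TP\mathbf 1_T\le t.\tag{7}$$
Taking the inner product of $P\mathbf 1_U=P\mathbf 1_T$ with $\sqrt d$ gives
$$\sum_{u\in U}\sqrt{d_u}=\sum_{v\in T}\sqrt{d_v}.$$

If $v\in T$ has $k_v$ neighbors in $U$, then
$$\sqrt{d_v}\le\sqrt{2t-t_1+k_v}\le\sqrt{2t-t_1}+\frac{k_v}{2\sqrt t}.$$
We have $t_1\sqrt{2t-t_1}\le t^{3/2}$, because the left side increases for $0\le t_1\le t$. Counting the edges between $T$ and $U$ gives $\sum_{v\in T}k_v\le\sum_{u\in U}\min(d_u,t)$. Therefore
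$$\sum_{u\in U}\Big(\sqrt{d_u}-\frac{\min(d_u,t)}{2\sqrt t}\Big)\le t^{3/2}.\tag{8}$$

Every term in (8) is at least $\sqrt{d_u}/2$. Hence at most $2t^{7/6}$ nodes of $U$ have $d_u>t^{2/3}$. On the set $U_0$ of the other nodes of $U$, each term is at least $(1-t^{-1/6}/2)\sqrt{d_u}$. Combining (3), (7) and (8),
$$|U_0|\le(1-t^{-1/6}/2)^{-2/3}\,t^{4/3}\le t^{4/3}+t^{7/6}.$$
Since $n\le|U|+2t$, this proves (6).

Inequality (6) forces $t\ge(n/6)^{3/4}$, and then
$$t\ge n^{3/4}(1+5t^{-1/6})^{-3/4}\ge n^{3/4}-O(n^{5/8}).$$
For smaller $t$, no pair $(A,PX)$ arises from both majorities. Map each pair that arises to its majority sign, and map all other pairs to $+1$. This classifier is invariant under relabeling and tolerates $t$ dissenters.

The GCN statement is Theorem 1(b) with $\epsilon=0$, $\eta=B=1$, $\theta=1$ and $b=0$. The Type III statement follows from the last construction in Appendix D, applied to $g(x)=x$ with $\gamma=1/n$. ∎

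## References

[1] T. N. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," ICLR, 2017.

[2] H. Dai, B. Dai, and L. Song, "Discriminative embeddings of latent variable models for structured data," ICML, 2016.

[3] D. Zügner, A. Akbarnejad, and S. Günnemann, "Adversarial attacks on neural networks for graph data," KDD, 2018.

[4] R. Liao, R. Urtasun, and R. Zemel, "A PAC-Bayesian approach to generalization bounds for graph neural networks," ICLR, 2021.

[5] T. Sun and J. Lin, "PAC-Bayesian adversarially robust generalization bounds for graph neural network," arXiv:2402.04038, 2024.

[6] Z. Liang, X. Yi, Q. Wen, and S. Jin, "PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis," arXiv:2606.06293, 2026.

[7] Y. Abbahaddou, S. Ennadir, J. F. Lutzeyer, M. Vazirgiannis, and H. Boström, "Bounding the expected robustness of graph neural networks subject to node feature attacks," ICLR, 2024.

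[8] S. Geisler, D. Zügner, and S. Günnemann, "Reliable graph neural networks via robust aggregation," NeurIPS, 2020.

[9] L. Chen et al., "Understanding structural vulnerability in graph convolutional networks," IJCAI, 2021.

[10] J. Zhu, J. Jin, D. Loveland, M. T. Schaub, and D. Koutra, "How does heterophily impact the robustness of graph neural networks? Theoretical connections and practical implications," KDD, 2022.

[11] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" ICLR, 2019.

[12] A. Magner, M. Baranwal, and A. O. Hero III, "Fundamental limits of deep graph convolutional networks," arXiv:1910.12954, 2019.

[13] S. Adam-Day, M. Benedikt, İ. İ. Ceylan, and B. Finkelshtein, "Almost surely asymptotically constant graph neural networks," arXiv:2403.03880, 2024.

[14] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," NeurIPS, 2019.

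[15] M. S. Pydi and V. Jog, "Adversarial risk via optimal transport and optimal couplings," ICML, 2020.

[16] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[17] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

[18] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, 2008.

[19] A. B. J. Novikoff, "On convergence proofs on perceptrons," Symposium on the Mathematical Theory of Automata, 1962.

[20] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension," *Discrete Comput. Geom.*, vol. 64, 2020.

[21] B. Bollobás and P. Erdős, "Graphs of extremal weights," *Ars Combin.*, vol. 50, 1998.
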